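\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,enumerate}
\spnewtheorem{thm}{Theorem}{\bfseries}{\itshape}
\spnewtheorem{prop}[thm]{Proposition}{\bfseries}{\itshape}
\spnewtheorem{clm}[thm]{Claim}{\bfseries}{\itshape}
\spnewtheorem{defn}[thm]{Definition}{\bfseries}{\rmfamily}
\spnewtheorem{desc}[thm]{Description}{\bfseries}{\rmfamily}
\DeclareMathOperator{\cnt}{content}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\pf}{\noindent\textbf{Proof.}\ }
\newcommand{\step}[1]{\medskip\noindent\emph{#1}\ }

\begin{document}

\title{A Simpler Proof of the Learning Hierarchy Results for
Positive Equivalence Relations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Learning Hierarchy for Positive Equivalence Relations}
\institute{}
\maketitle

\begin{abstract}
Belanger, Gao, Jain, Li and Stephan studied learning from text for
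one-one numbered r.e.\ families of sets closed under a positive
equivalence relation with infinitely many classes. They showed that
every such relation admits families which are (a) behaviourally
correctly but not vacillatorily learnable, (b) explanatorily but not
confidently learnable and (c) not behaviourally correctly learnable,
and that (d) for one particular relation, vacillatory and explanatory
learning coincide and no family is confidently learnable. This paper
gives a short, self-contained proof of all four statements. The main
simplification concerns the hardest of them, (a), which is obtained by
one direct diagonalisation that is uniform in the relation. The
behaviourally correct learner just conjectures the closure of its data
together with a set determined by the least datum.
\end{abstract}

\section{Introduction}

In Gold's model of learning \cite{Go67}, a machine reads the elements of
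an unknown r.e.\ set and keeps guessing an index for it. An explanatory
learner has to settle on one correct index, a vacillatory learner on
finitely many, and a behaviourally correct learner only has to be right
from some point on. A confident learner is an explanatory learner which
converges on every text whatsoever.

Suppose now that equality on $\N$ is replaced by a positive, that is,
r.e., equivalence relation $\eta$ with infinitely many classes, as in the
study of r.e.\ structures \cite{GJKS14}. Belanger, Gao, Jain, Li and
Stephan \cite{BGJLS} asked which of these criteria can then still be told
apart by \emph{$\eta$-families}: infinite, one-one numbered r.e.\
families of $\eta$-closed sets. Their main result consists of the
following four statements \cite[Theorems 8, 13 and 20]{BGJLS}.
\begin{enumerate}[(a)]
\item For every $\eta$, some $\eta$-family is behaviourally correctly
      but not vacillatorily learnable.
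\item For every $\eta$, some $\eta$-family is explanatorily but not
      confidently learnable.
\item For every $\eta$, some $\eta$-family is not behaviourally correctly
      learnable.
\item For some such relation $\vartheta$, all vacillatorily learnable
      $\vartheta$-families are explanatorily learnable and no
      $\vartheta$-family is confidently learnable.
\end{enumerate}
We know of no other proof of this result. Cipriani, Ritter and San Mauro
\cite{CRS26} have since combined learning from text with equivalence
relations in a different way: their relations act on hypotheses and say
which of them count as correct.

Most of the work lies in (a), since $\eta$ may have very few closed r.e.\
sets with which to diagonalise. Indeed, Andrews and Sorbi
\cite[proof of Theorem 3.3]{AS19} constructed relations for which $\N$ is
the only closed r.e.\ set containing infinitely many classes. The proof
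in \cite{BGJLS} first asks whether the finite unions of classes are
vacillatorily learnable. If they are, it computes from the halting
problem a partition of $\N$ into recursive sets, with a finite bound on
the number of classes in each, and uses this to code the finiteness
problem for r.e.\ sets into a family with three kinds of members. The
enumeration of that family, and a learner whose verification has four
cases, are adapted from a preceding separation of behaviourally correct
and explanatory learning. A theorem of Kummer \cite{Ku90} supplies the
one-one numbering. See
\cite[Propositions 9 and 12, Theorems 11 and 13]{BGJLS}.

The present proof (Theorem~\ref{thm:bc}) needs no case distinction on
$\eta$, no partition, no coding of the finiteness problem and no appeal
to Kummer's theorem. The $n$-th learner is attacked with sets whose least
element is the minimum of the $n$-th class. All of these are obtained by
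adding finitely many classes to one set $C_n$, and this makes their
behaviourally correct learnability immediate. The set $C_n$ is given by a
one-line definition. We never have to enumerate the family by hand: by
Proposition~\ref{prop:numbering}, it suffices to list indices of its
members with the help of the halting problem.

Several ideas are taken from earlier work. From \cite{BGJLS} come the
ascending family, its use for absorbing discarded sets, and the
observation that a learner can be made to enumerate almost all classes
while avoiding a given one. Conjecturing a fixed set together with the
data is familiar from the finite extensions of the halting problem (see
\cite{OSW86}). Letting a set grow for as long as a learner can be driven
to new hypotheses is a standard way to diagonalise, as in Case and Smith
\cite{CS83}. Statements (b) and (c) already had short proofs, and they
are included for completeness (Theorem~\ref{thm:ascending}). For (d) we
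keep the merging rule of \cite{BGJLS} and shorten the verification
(Theorem~\ref{thm:theta}); in particular, the detour through tell-tale
sets \cite[Proposition 15]{BGJLS} is not needed.

\section{Preliminaries}

Let $W_0,W_1,\ldots$ be an acceptable numbering of the r.e.\ sets, let
$W_{e,s}$ be the finite part of $W_e$ enumerated in $s$ steps and let $K$
be the halting problem. Besides the s-m-n theorem, we use only the
following forms of the limit lemma and of Post's theorem; see
\cite{Soa87}.
\begin{enumerate}[(F1)]
\item For each partial $K$-recursive function $\psi$ there is a total
      recursive $g$ such that, whenever $\psi(x)$ is defined,
      $g(x,t)=\psi(x)$ for almost all $t$.
\item For each $K$-r.e.\ set $S$ there is a recursive predicate $R$ such
      that $e\in S$ iff $R(e,s)$ holds for only finitely many $s$.
\end{enumerate}
For a finite sequence $\sigma$ over $\N\cup\{\#\}$, its length is
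$|\sigma|$ and the set of numbers occurring in it is $\cnt(\sigma)$. We
call $\sigma$ a sequence \emph{over} $L$ if $\cnt(\sigma)\subseteq L$.
Concatenation is written $\sigma\tau$.

\section{Learnability}

The setting is that of \cite{BGJLS}. Throughout, a \emph{positive
equivalence relation} is an r.e.\ equivalence relation on $\N$ with
infinitely many classes.

\begin{desc}
Fix a positive equivalence relation $\eta$.
\begin{enumerate}[(1)]
\item The class of $x$ is $[x]$ and the closure of a set $D$ is
      $[D]=\bigcup_{x\in D}[x]$. A set is \emph{closed} if it equals its
      closure. A closed set is \emph{$\eta$-finite} or
      \emph{$\eta$-infinite} according to the number of classes in it.
      We put $V_e=[W_e]$ and call $e$ an \emph{index} of $V_e$.
\item An \emph{$\eta$-family} is a family $\{B_0,B_1,\ldots\}$ where the
      $B_k$ are closed, pairwise distinct and r.e.\ uniformly in $k$.
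\item The minima of the classes are $0=a_0<a_1<\cdots$; the map
      $n\mapsto a_n$ is $K$-recursive. The \emph{ascending family}
      $\cA_\eta$ consists of the sets
      \[
        A_n=[\{a_i:i<n\}]=[\{x:x<a_n\}],\qquad n\in\N.
      \]
      These are uniformly r.e., because $x<a_n$ iff $\{0,\ldots,x\}$
      meets at most $n$ classes, which is an r.e.\ condition.
\item The sets $A_n$ and $\N$ are called \emph{initial}. Thus a closed
      set $L$ is non-initial iff $a_i\notin L$ and $a_{i+1}\in L$ for
      some $i$.
\end{enumerate}
\end{desc}

\noindent
A \emph{text} for $L$ is an infinite sequence over $\N\cup\{\#\}$ in which
the numbers that occur are exactly the elements of $L$. A \emph{learner}
is a recursive function from finite sequences to $\N\cup\{?\}$, and the
output $e$ is read as the conjecture $V_e$. For closed targets, reading
$e$ as $W_e$ gives the same notions of learnability, since $W_e=V_e$ when
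$W_e$ is closed and a $W$-index of $V_e$ can be computed from $e$.

\begin{defn}[see \cite{Cas99,CL82,Go67,OSW86}]
A learner $M$ learns a set $L$
\begin{enumerate}[(1)]
\item \emph{behaviourally correctly} if, on every text for $L$, almost
      all its outputs are indices of $L$;
\item \emph{vacillatorily} if, in addition, it has only finitely many
      different outputs on each text for $L$;
\item \emph{explanatorily} if, on every text for $L$, it converges to an
      index of $L$.
\end{enumerate}
It learns a family if it learns each member. It learns a family
\emph{confidently} if it learns it explanatorily and converges on every
text for every subset of $\N$.
\end{defn}

\noindent
The negative results rest on two classical arguments. The first is
Gold's \cite{Go67}.

\begin{prop}\label{prop:gold}
If $\cL$ contains a strictly ascending chain
$L_0\subset L_1\subset\cdots$ with union $\N$, then $\cL$ is not
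confidently learnable and $\cL\cup\{\N\}$ is not behaviourally correctly
learnable.
\end{prop}

\pf
Let $M$ learn $\cL$ behaviourally correctly and let $\sigma_0$ be empty.
Given $\sigma_i$, choose $j\geq i$ such that $\sigma_i\,i$ is over $L_j$,
and extend $\sigma_i\,i$ to a sequence $\sigma_{i+1}$ on which $M$
conjectures $L_j$. The limit is a text for $\N$ on which $M$ conjectures
infinitely many different sets. So $M$ is not confident and does not
learn $\N$.\qed

\medskip\noindent
The second is a variant of the locking sequence argument of Blum and Blum
\cite{BB75}; similar versions for vacillatory learning appear in
\cite{BGJLS,Cas99}.

\begin{defn}
A sequence $\sigma$ \emph{bounds $M$ on $L$} if $\sigma$ is over $L$ and
there is no $\tau$ over $L$ such that $M(\sigma\tau)$ is a number greater
than $|\sigma|$.
\end{defn}

\noindent
This makes sense for partial recursive $M$ as well. If $L$ is r.e.\ and
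$\sigma$ is over $L$, then the statement that $\sigma$ does \emph{not}
bound $M$ on $L$ is r.e., uniformly in $\sigma$ and in programs for $M$
and $L$.

\begin{prop}\label{prop:bound}
Let $M$ learn $\cL$ vacillatorily.
\begin{enumerate}[(1)]
\item For every $L\in\cL$, some sequence bounds $M$ on $L$.
\item No sequence bounds $M$ on infinitely many members of $\cL$.
\end{enumerate}
\end{prop}

\pf
(1) Otherwise every sequence $\sigma$ over $L$ has an extension over $L$
on which $M$ outputs a number above $|\sigma|$. Alternate between taking
such an extension and appending the next item of a fixed text for $L$.
This gives a text for $L$ on which the outputs of $M$ are unbounded.

(2) If $\sigma$ bounds $M$ on $L\in\cL$, then extending $\sigma$ to a text
for $L$ shows that $L$ is one of $V_0,\ldots,V_{|\sigma|}$.\qed

\section{Results for all Positive Equivalence Relations}

In this section $\eta$ is an arbitrary positive equivalence relation. As
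in \cite{BGJLS}, the ascending family settles (b) and (c).

\begin{thm}\label{thm:ascending}
The $\eta$-family $\cA_\eta$ is explanatorily but not confidently
learnable. The $\eta$-family $\cA_\eta\cup\{\N\}$ is not behaviourally
correctly learnable.
\end{thm}

\pf
The list $\N,A_0,A_1,\ldots$ is uniformly r.e.\ and has no repetitions,
so both are $\eta$-families. Let the learner find the least number $y$
not yet seen and output an index of $[\{x:x<y\}]$ computed from $y$. On a
text for $A_n$ the number $y$ converges to $a_n$, so the learner
converges to an index of $A_n$. The negative statements follow from
Proposition~\ref{prop:gold}.\qed

\medskip\noindent
The next proposition extends \cite[Proposition 9]{BGJLS} from r.e.\ to
$K$-r.e.\ sets of indices. Its proof uses the method of Friedberg
\cite{Fr58} and Kummer \cite{Ku90}: keep only the first occurrence of each
set, and turn every mistaken attempt into a spare set.

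\begin{prop}\label{prop:numbering}
If $S$ is $K$-r.e., then $\cL=\cA_\eta\cup\{V_e:e\in S\}$ is an
$\eta$-family.
\end{prop}

\pf
We may assume that $S$ is nonempty, so it has a $K$-recursive listing
$e_0,e_1,\ldots$. Let
\[
  S'=\{e_k: V_{e_k}\text{ is non-initial and }
            V_{e_k}\neq V_{e_j}\text{ for all }j<k\}.
\]
Each of these conditions has a witness which $K$ can verify, so $S'$ is
$K$-r.e. It consists of exactly one index for each non-initial member of
$\cL$. Take $R$ for $S'$ as in (F2).

We enumerate sets $B_0,B_1,\ldots$; a \emph{new} set is the first $B_k$ not
touched so far. At the start all numbers $m$ are unused. Stage $s$ has
three steps.
\begin{enumerate}[1.]
\item For each $e<s$ with $R(e,s)$, choose an unused $m$ above all the
      finitely many elements of the set now assigned to $e$. Mark $m$ as
      used and enumerate $A_m$ into that set from now on. Assign a new
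      set to $e$ in its place.
\item Assign a new set to $s$. For each $e\leq s$, put into the set
      assigned to $e$ the elements enumerated into $V_e$ in $s$ steps.
\item Mark the least unused $m$ as used and start enumerating $A_m$ into
      a new set.
\end{enumerate}
A set given up in step 1 becomes exactly $A_m$, because $A_m$ contains all
numbers below $m$. Every $m$ is used exactly once. If $e\notin S'$, all
sets assigned to $e$ are given up. If $e\in S'$, exactly one of them is
kept, and it becomes $V_e$. Thus $B_0,B_1,\ldots$ lists $\cL-\{\N\}$
without repetition. If $\N\in\cL$, put $\N$ at the front of the list.\qed

\medskip\noindent
We now prove (a) by applying Proposition~\ref{prop:bound} twice. A
sequence bounding the $n$-th learner on $A_n$ yields a large r.e.\ set
$F_n$ with minimum $a_n$. The set $C_n$ then grows inside $F_n$ for as
long as the candidates for a sequence bounding that learner on $F_n$ keep
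failing.

\begin{thm}\label{thm:bc}
Some $\eta$-family is behaviourally correctly learnable but not
vacillatorily learnable.
\end{thm}

\pf
Let $M_1,M_2,\ldots$ be an effective list of all partial recursive
functions from finite sequences to $\N\cup\{?\}$. Call $n\geq1$
\emph{active} if some sequence bounds $M_n$ on $A_n$. For active $n$, let
$\sigma_n$ be the first such sequence and put
\[
  F_n=[a_n]\cup\{x:\sigma_n\text{ does not bound }M_n
                   \text{ on }A_n\cup[x]\}.
\]
This set is r.e.\ and closed. It is disjoint from $A_n$, since
$A_n\cup[x]=A_n$ for $x\in A_n$; hence $\min F_n=a_n$. Effectively list
all sequences over $F_n$ as $\rho_0,\rho_1,\ldots$ and put
\[
  C_n=[\{x\in F_n:\text{none of }\rho_0,\ldots,\rho_x
         \text{ bounds }M_n\text{ on }F_n\}].
\]
This is a closed r.e.\ subset of $F_n$. Call $0$ active too, with
$F_0=\N$ and $C_0=\emptyset$. The family is
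\[
  \cL=\{\emptyset\}\cup
      \{C_n\cup[D]: n\text{ is active, }D\text{ is finite and }
                    a_n\in D\subseteq F_n\}.
\]
The members given by $n=0$ are all the $\eta$-finite sets containing $0$.
In particular, $\cA_\eta\subseteq\cL$.

\step{$\cL$ is an $\eta$-family.}
With oracle $K$ one can compute $a_n$ and search for $\sigma_n$. When the
search succeeds, one obtains indices of $F_n$ and $C_n$, and $K$ decides
which finite sets are contained in $F_n$. So $\cL=\{V_e:e\in S\}$ for a
$K$-r.e.\ set $S$, and Proposition~\ref{prop:numbering} applies.

\step{$\cL$ is behaviourally correctly learnable.}
By the same search and (F1), there is a recursive $g$ such that, for each
active $n$, the number $g(a_n,t)$ is an index of $C_n$ for almost all $t$.
On a sequence of length $t$ with content $E$, conjecture $\emptyset$ if
$E$ is empty, and otherwise
\[
  V_{g(\min E,\,t)}\cup[E].
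\]
Consider a text for a member $L=C_n\cup[D]$ as above, and note that
$\min L=a_n$. From some point on $D\subseteq E\subseteq L$, and hence
$\min E=a_n$. So almost all conjectures equal $C_n\cup[E]=L$.

\step{$\cL$ is not vacillatorily learnable.}
Suppose that $M_n$ learns $\cL$ vacillatorily. As $A_n\in\cL$, the number
$n$ is active by Proposition~\ref{prop:bound}(1). The sets $A_n\cup[a_m]$
with $m\geq n$ are distinct members of $\cL$, so by
Proposition~\ref{prop:bound}(2), $\sigma_n$ bounds $M_n$ on only finitely
many of them. Hence $F_n$ is $\eta$-infinite.

If no sequence bounds $M_n$ on $F_n$, then $C_n=F_n$. Thus $F_n\in\cL$,
contrary to Proposition~\ref{prop:bound}(1).

If some $\rho_j$ bounds $M_n$ on $F_n$, then $C_n\subseteq[\{x:x<j\}]$ is
$\eta$-finite. Therefore infinitely many different members of $\cL$ have
the form
\[
  C_n\cup[\cnt(\rho_j)\cup\{a_n,x\}],\qquad x\in F_n.
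\]
Each lies between $\cnt(\rho_j)$ and $F_n$, so $\rho_j$ bounds $M_n$ on
all of them, contrary to Proposition~\ref{prop:bound}(2).\qed

\section{Learnability for a Special Positive Equivalence Relation}

It remains to prove (d). We do so in the more detailed form of
\cite[Theorem 20]{BGJLS}. The merging rule and the outline of the
verification come from there.

\begin{thm}\label{thm:theta}
There is a positive equivalence relation $\vartheta$ with the following
properties.
\begin{enumerate}[(1)]
\item The only $\vartheta$-infinite r.e.\ set is $\N$.
\item Each $\vartheta$-family contains a strictly ascending chain of
      $\vartheta$-finite sets with union $\N$. It is not confidently
      learnable, and if it is behaviourally correctly learnable then all
      its members are $\vartheta$-finite.
\item Each vacillatorily learnable $\vartheta$-family is explanatorily
      learnable.
\end{enumerate}
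\end{thm}

\pf
Start with equality. At any stage, let $X_0,X_1,\ldots$ denote the
current classes in the order of their minima. Fix a recursive list of the
triples $(e,k,\ell)$ with $e,k<\ell$ in which each occurs infinitely
often. At stage $s$ take the $s$-th triple $(e,k,\ell)$ and, if $W_{e,s}$
meets $X_\ell$ but not $X_k$, merge these two classes. Call this a merger
of \emph{level} $\ell$. Let $\vartheta$ be the resulting r.e.\
equivalence relation.

\begin{clm}\label{clm:initial}
The relation $\vartheta$ has infinitely many classes, and each $V_e$ is
initial or contained in $A_{e+1}$.
\end{clm}

\noindent\emph{Proof of the claim.}
For $j<\ell$, a merger of level $\ell$ can only enlarge $X_j$ and keeps
its minimum. By induction on $\ell$, there are only finitely many mergers
of level $\ell$. Indeed, once those of lower levels have ceased, each of
the $\ell^2$ triples $(e,k,\ell)$ causes at most one more merger, as
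$W_{e,s}$ meets $X_k$ ever after. So every $X_j$ eventually only grows
and has a fixed minimum. Hence there are infinitely many classes, and
$X_j$ grows to $[a_j]$.

Suppose that $a_\ell\in V_e$ with $\ell>e$, and let $k<\ell$. At all late
stages $W_{e,s}$ meets $X_\ell$, so after a late turn of $(e,k,\ell)$ it
meets $X_k\subseteq[a_k]$. Thus $A_{\ell+1}\subseteq V_e$. It follows that
$V_e$ is initial if there is such an $\ell$, and otherwise
$V_e\subseteq A_{e+1}$. This proves the claim, and with it part (1).

\step{Part (2).}
Let $B_0,B_1,\ldots$ be a one-one numbering of a $\vartheta$-family $\cL$.
We show by induction that each of the r.e.\ sets
$I_x=\{k:y\in B_k\text{ for all }y<x\}$ is infinite. First, $I_0=\N$. If
$I_x$ were infinite and $I_{x+1}$ finite, then $I_x-I_{x+1}$ would be an
infinite r.e.\ set. The union of the $B_k$ with $k\in I_x-I_{x+1}$ would
be r.e., closed and without $x$, hence $\vartheta$-finite by (1). But a
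$\vartheta$-finite set does not have infinitely many closed subsets.

So every finite set lies in infinitely many members of $\cL$, and by (1)
all members other than $\N$ are $\vartheta$-finite. Start with any member
$L_0\neq\N$. Given $L_i=[D]$ with $D$ finite, choose a member
$L_{i+1}\supseteq D\cup\{i\}$ different from $L_i$ and from $\N$. This
gives the chain, and the rest follows from Proposition~\ref{prop:gold}.

\step{Part (3).}
Let $M$ learn a $\vartheta$-family $\cL$ vacillatorily, and let $a_{n,t}$
be a recursive approximation to $a_n$ as in (F1). On a sequence $\sigma$
of length $t$, let $e$ be the largest number output by $M$ on a prefix of
$\sigma$ (or $0$ if there is none), and let $y$ be the least number not in
$\cnt(\sigma)$. The new learner forms
\[
  D=\{x\in\cnt(\sigma):x<\max(a_{e+1,t},y)\}
\]
and outputs an index of $[D]$ computed from $D$ alone.

Consider a text for $L\in\cL$. By (2), $L\neq\N$, so $y$ converges. As $M$
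is vacillatory, $e$ converges, and therefore so does $D$. For the final
values, $L=V_i$ for some $i\leq e$. By Claim~\ref{clm:initial}, either
$L\subseteq A_{e+1}$, or $L=A_m$ and $y=a_m$ for some $m$. In both cases
each class in $L$ has its minimum below $\max(a_{e+1},y)$. Hence
$L=[D]$.\qed

\section{Conclusion}

Theorems~\ref{thm:ascending}, \ref{thm:bc} and \ref{thm:theta} establish
(a)--(d) with no additional hypotheses. As explanatory learners are
vacillatory, Theorem~\ref{thm:bc} also yields the separation of
behaviourally correct from explanatory learning
\cite[Theorem 11]{BGJLS}. Its proof is moreover uniform. The family never
contains $\N$, so the last step in the proof of
Proposition~\ref{prop:numbering} is not used, and all other steps are
effective in an r.e.\ index of $\eta$. From such an index one can
therefore compute both a one-one numbering of the separating family and a
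behaviourally correct learner for it.

\end{document}
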